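# On maximum likelihood estimation of a mixture density on ℝ

Claude

*Autonomous unpublished manuscript*

We study the nonparametric maximum likelihood estimator of a density $f=k*\mu$ on the real line from $N$ independent observations. The kernel $k$ is totally positive, and nothing is assumed about the mixing distribution $\mu$. We prove that the estimator recovers the probabilities of all intervals, however short, long or remote, as accurately as the empirical measure. The loss is a power of $\ln N$ for kernels of finite smoothness and $N^\varepsilon$ for the others. It follows that the estimator adapts to $\mu$ at every point and is minimax, up to such factors, for every $L_p$ risk with $1<p\le\infty$. In contrast, maximum likelihood over a Hölder class on $\mathbb R$ is not uniformly consistent.

*Keywords:* deconvolution; minimax estimation; multiply monotone density; nonparametric maximum likelihood; total positivity

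## 1. Introduction

Suppose that $X_1,\dots,X_N$ are independent observations from a distribution $P$ on $\mathbb R$ with unknown density $f$. For an estimator $f_N$ and a class $\mathcal F$ of densities, put
$$R^{(p)}(f_N,\mathcal F)=\sup_{f\in\mathcal F}[\mathrm E_f\|f_N-f\|_p^2]^{1/2},\qquad R_N^{(p)}(\mathcal F)=\inf_{f_N}R^{(p)}(f_N,\mathcal F).$$

Juditsky and Lambert-Lacroix (2004) found that on a Hölder class with unrestricted support the minimax rate deteriorates as $p$ decreases to 1. They also asked why consistent estimation is possible on an infinite domain. Their explanation is that the constraints $f\ge0$ and $\int f=1$ are informative once $p>1$. Their estimator exploits this through thresholds that follow the local mass of $f$.

We ask whether maximum likelihood, which has no thresholds, does the same by itself. The usual entropy method cannot decide this. It bounds the Hellinger distance, and in that distance no estimator is uniformly consistent without a tail condition.

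For Hölder classes the answer is negative (Theorem 2). Our main subject is the class of mixtures
$$\mathcal M(k)=\{k*\mu:\ \mu\text{ a probability measure on }\mathbb R\},$$
where $k(x-\theta)$ is a totally positive kernel. By Schoenberg (1951), this means that $k$ is the density of
$$b+a_0Y_0+\sum_{j\ge1}a_j(Y_j-1),\qquad \sum_j a_j^2<\infty,$$
where the $Y_j$ are independent, $Y_0$ is standard normal and the others are standard exponential. The *order* $s$ of $k$ is the number of non-zero $a_j$ if $a_0=0$, and $s=\infty$ otherwise. We assume $s\ge2$, which excludes only the discontinuous exponential kernel. When $s<\infty$, we translate $k$ so that it is the density of $\sum_{j=1}^sa_jY_j$.

The Laplace density and the gamma densities of integer shape have finite order. The normal, logistic and log-gamma densities have infinite order.

Let $\hat f_N$ be the maximum likelihood estimator over $\mathcal M(k)$, and let $\hat P$ be the distribution with this density. Put
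$$\eta_N=\begin{cases}(\ln N)^3/N&\text{if }s<\infty,\\ N^{\varepsilon-1}&\text{if }s=\infty,\end{cases}$$
where $0<\varepsilon<1$ is arbitrary. Our main result is that, for every $\mu$, with probability at least $1-1/N$,
$$\sup_I\Big|\sqrt{\hat P(I)}-\sqrt{P(I)}\Big|\le C\sqrt{\eta_N}.\tag{1}$$
The supremum is over all intervals, and $C$ does not depend on $\mu$. For comparison, the empirical measure satisfies (1) with $\ln N/N$ in place of $\eta_N$.

We also obtain an error bound at every point and, for $1<p\le\infty$,
$$cN^{-r}\le R_N^{(p)}(\mathcal M(k))\le R^{(p)}(\hat f_N,\mathcal M(k))\le C\eta_N^{\,r}\ln N,\tag{2}$$
where
$$r=\min\Big\{1-\frac1p,\ \frac{s}{2s+1},\ \frac{s-1+1/p}{2s-1}\Big\}.$$
For $s=\infty$ the last two entries are $1/2$.

**Remark 1.** The estimator is due to Kiefer and Wolfowitz (1956). Its Hellinger rates were studied under support, moment or entropy conditions by van de Geer (1996), Zhang (2009), Gao and Wellner (2009), Saha and Guntuboyina (2020) and Shen and Wu (2022), among others.

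The closest work is the preprint arXiv:2612.29396. It shows that for Gaussian mixtures the estimator has nearly minimax Hellinger risk on every fixed interval of length at least one, and it has similar results for Poisson mixtures. Local adaptation of the estimator is thus established there for those models, and we do not improve its Gaussian Hellinger bound.

Kernels of finite order present a different problem. The Hellinger error on a unit interval can then be of order $N^{-s/(2s+1)}$, which is polynomially larger than the bound in (1). To prove (1) we have to localize the likelihood to the gaps between the atoms of the estimated mixing distribution.

**Remark 2.** After taking logarithms of the data, our model includes the $s$-monotone densities on $(0,\infty)$. For $s=1$, the bound on the distribution function contained in (1) follows from Marshall (1970). Dümbgen *et al.* (2007) proved an analogue for the least squares estimator when $s=2$, and Groeneboom *et al.* (2001) gave the pointwise theory for $s=2$.

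For $s\ge3$, Balabdaoui and Wellner (2007) derived pointwise rates and limit laws under a conjecture on spline interpolation. That conjecture was later disproved (Balabdaoui *et al.* 2013). Theorem 4 gives their rates unconditionally, up to logarithmic factors, as a special case of a bound valid for all mixing distributions.

**Remark 3.** The exponent $r$ is the one found by Goldenshluger and Lepski (2014) for densities of regularity $s$ in $L_1$. Its three entries correspond to their tail, dense and sparse zones. They attain it, up to logarithms, by selecting a bandwidth at each point. The content of (2) is that the likelihood makes this selection automatically. We do not claim that the factors $(\ln N)^3$ and $N^\varepsilon$ are sharp, and we prove no limit laws.

Section 2 gives the lower bound in (2), and Section 3 treats the Hölder class. The results on mixtures are stated in Section 4. All proofs are in Section 5.

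## 2. Lower bound for mixture densities

**Theorem 1.** *For $1\le p\le\infty$ there is $c=c(k,p)>0$ such that $R_N^{(p)}(\mathcal M(k))\ge cN^{-r}$ for all $N\ge2$.*

For $p=1$ we have $r=0$. Hence no estimator is uniformly consistent over $\mathcal M(k)$ in $L_1$ or in Hellinger distance.

## 3. Maximum likelihood on a Hölder class

Let $\mathcal H$ be the class of densities on $\mathbb R$ such that $|f(x)-f(y)|\le|x-y|$. The estimator of Juditsky and Lambert-Lacroix (2004) converges on $\mathcal H$ at a polynomial rate for every $p>1$.

**Theorem 2.** *Let $f_N$ maximize the likelihood over $\mathcal H$. Then $\liminf_N R^{(p)}(f_N,\mathcal H)>0$ for every $1\le p\le\infty$.*

The reason is that remote observations change the mass which the estimator gives to the centre of the distribution. Thus convexity of the class and existence of good estimators do not make maximum likelihood converge.

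## 4. Maximum likelihood for mixtures

### 4.1. The estimator

Let $\hat\mu$ be any probability measure that maximizes $\sum_i\ln(k*\hat\mu)(X_i)$, and put $\hat f_N=k*\hat\mu$. A maximizer exists because $k$ is continuous and vanishes at infinity (Lindsay 1983). Theorems 3 and 4 hold for all maximizers simultaneously, and Theorem 5 for any measurable choice. Constants depend on $k$, on $\varepsilon$ if $s=\infty$, and on $p$ where it appears.

### 4.2. Upper bounds

**Theorem 3.** *There is a constant $C$ such that, for every $\mu$ and every $N\ge2$, inequality (1) holds with probability at least $1-1/N$.*

Write $B(x,h)=[x-h,x+h]$. Derivatives of order $s-1$ are taken from the right.

**Theorem 4.** *For every $\mu$ and every $N\ge2$, the following holds with probability at least $1-1/N$. If $s<\infty$, then for all $x\in\mathbb R$, $0<h\le1$ and $0\le j\le s-1$,*
$$h^j|\hat f_N^{(j)}(x)-f^{(j)}(x)|\le C\Big(h^{s-1}\mu(B(x,h))+\frac{\sqrt{\eta_NP(B(x,h))}+\eta_N}{h}\Big).\tag{3}$$
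*If $s=\infty$, then*
$$\sup_x\Big|\sqrt{\hat f_N(x)}-\sqrt{f(x)}\Big|\le C\sqrt{\eta_N}.\tag{4}$$

**Theorem 5.** *For $1<p\le\infty$ and $N\ge2$, we have $R^{(p)}(\hat f_N,\mathcal M(k))\le C\eta_N^{\,r}\ln N$.*

**Remark 4.** The right-hand side of (3) is the usual bound on the bias and stochastic error of a kernel estimator with bandwidth $h$. It may be minimized separately at each $x$. At a fixed distance from the support of $\mu$, it gives the rate $\sqrt{\eta_N}$. If $\mu$ has a bounded density near $x$, the choice $h=\eta_N^{1/(2s+1)}$ gives
$$\hat f_N^{(j)}(x)-f^{(j)}(x)=O\big(\eta_N^{(s-j)/(2s+1)}\big),\qquad \hat\mu(-\infty,x]-\mu(-\infty,x]=O\big(\eta_N^{1/(2s+1)}\big).$$
The second statement holds because $\mu=\prod_j(1+a_j\partial)f$, so that $\mu(-\infty,x]$ is a fixed linear combination of $P(-\infty,x]$ and $f(x),\dots,f^{(s-1)}(x)$. It is the usual deconvolution rate (cf. Fan 1991), obtained without a bandwidth.

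**Remark 5.** Likelihood maximization and inequality (1) are invariant under the map $x\mapsto e^x$, so Theorem 3 also covers scale mixtures. The $s$-monotone densities are the scale mixtures of Beta$(1,s)$ (Williamson 1956). The logarithm of a Beta$(1,s)$ variable is distributed as $-\sum_{j=1}^sY_j/j$. Thus (1) holds for every $s$-monotone density, without a boundedness or tail condition. The log-gamma kernels give the same conclusion, with $s=\infty$, for completely monotone densities and for scale mixtures of chi-squared distributions.

**Remark 6.** The proof tests the optimality conditions against a weight which, for $s<\infty$, decays geometrically along groups of atoms of $\hat\mu$. Several ingredients are borrowed.

- Exponentially weighted energy estimates are classical for elliptic equations. Geometric decay along the knots of a linear spline projection is found in Demko (1977).
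- The zeros of the gradient function are used in Groeneboom *et al.* (2001) and Balabdaoui and Wellner (2007).
- Replacing a likelihood ratio by a bounded one is standard for convex models (van de Geer 1996).
- The passage from bounds on all intervals to $L_p$ bounds goes back to Nemirovskii (1986).

## 5. Proofs

The constants $c,C$ may change from line to line and never depend on $\mu$ or $N$. In the upper bounds we may assume that $N$ is large. When $s<\infty$, we rescale and reflect the line so that $a_1=1=\max_j|a_j|$, and we put
$$\mathcal L=\prod_{j=1}^s(1+a_j\partial),\qquad \mathcal L^*=\prod_{j=1}^s(1-a_j\partial).$$
Then $\mathcal Lk=\delta_0$ and $k>0$ on $(0,\infty)$. For every order, $k$ is log-concave and $k(x)\le Ce^{-c|x|}$.

### 5.1. Proof of Theorem 1

We use Assouad's lemma and the two-point method (Tsybakov 2009, Chapter 2).

Choose an interval $Q$ on which $k\ge2c_1>0$. Take $A>|Q|$ so large that $\sum_{n\ne0}k(x-nA)\le c_1$ on $Q$. For $\xi\in\{0,1\}^N$, let $\mu_\xi=N^{-1}\sum_{i=1}^N\delta_{(2i-\xi_i)A}$. On $Q+2iA$, the density $k*\mu_\xi$ is at least $2c_1/N$ if $\xi_i=0$ and at most $c_1/N$ if $\xi_i=1$.

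For neighbouring $\xi$, the laws of the sample have common mass at least $(1-1/N)^N\ge1/4$. By Assouad's lemma, the maximal expected $L_1$ error on $\bigcup_i(Q+2iA)$ is at least $c$. This set has measure $N|Q|$, so Hölder's inequality gives the bound $cN^{1/p-1}$.

If $s=\infty$, the two mixing distributions on $\{0,1\}$ which give mass $\frac12\pm cN^{-1/2}$ to 0 yield the bound $cN^{-1/2}$.

Let $s<\infty$. Let $\mu_0$ be uniform on $[0,3]$, so that $k*\mu_0\ge c$ on $[1,2]$. Take a non-zero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$. For small $c$ and integer $1/h$, the functions
$$k*\mu_0+ch^s\sum_{0\le i<1/h}\xi_i\,\psi\Big(\frac{x-1}h-i\Big),\qquad \xi_i\in\{0,1\},$$
belong to $\mathcal M(k)$, because $\mathcal L$ maps them to probability densities. Neighbours have $\chi^2$ divergence $O(h^{2s+1})$. With $h\asymp N^{-1/(2s+1)}$, Assouad's lemma gives the bound $ch^s$ in $L_1[1,2]$, and hence in $L_p$.

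Finally, let $\mu_1$ be the average of $\mu_0$ and the uniform law on $[1,1+h]$. Both $k*\mu_1$ and $k*\mu_1+ch^{s-1}\psi((x-1)/h)$ belong to $\mathcal M(k)$. Their $\chi^2$ divergence is $O(h^{2s-1})$, and their $L_p$ distance is of order $h^{s-1+1/p}$. Take $h=N^{-1/(2s-1)}$. □

### 5.2. Proof of Theorem 2

Let $f_1(x)=(1-|x|)_+$, $A=N^3$ and
$$f(x)=\tfrac12f_1(x)+\tfrac1{2A}f_1(x/A-2).$$
Then $f\in\mathcal H$. Since $f_N-f$ is 2-Lipschitz, it suffices to find $\delta>0$ such that $\|f_N-f\|_\infty>\delta$ with probability tending to one.

Let $M$ be the number of observations in $[A,3A]$. Then $M/N\to1/2$ in probability. With probability tending to one, these observations are more than 2 apart. In that case
$$g(x)=\tfrac23f_1(x)+\sum_{X_i\ge A}\big((3M)^{-1/2}-|x-X_i|\big)_+$$
belongs to $\mathcal H$.

Suppose that $\|f_N-f\|_\infty\le\delta$. The function $f_N$ dominates the triangle $(f_N(X_i)-|x-X_i|)_+$, whose area is $f_N(X_i)^2\le1$. For $X_i\ge A$ these triangles are disjoint, so $\sum_{X_i\ge A}f_N(X_i)^2\le\frac12+2\delta$. By concavity of the logarithm,
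$$\frac1N\sum_i\ln\frac{g(X_i)}{f_N(X_i)}\ge\frac1N\sum_{|X_i|\le1}\ln\frac{\frac23f_1(X_i)}{\frac12f_1(X_i)+\delta}+\frac M{2N}\ln\frac{1/3}{1/2+2\delta}.$$
Let $N\to\infty$ and then $\delta\to0$. The right-hand side tends to $\frac12\ln\frac43+\frac14\ln\frac23=\frac14\ln\frac{32}{27}>0$. For small fixed $\delta$, this contradicts the maximality of $f_N$ with probability tending to one. □

### 5.3. The optimality conditions

Let $P_N$ be the empirical measure. Write
$$\hat f=\hat f_N,\quad \eta=\eta_N,\quad \lambda=\ln N,\quad \alpha=\lambda/N,\quad \nu=\mu-\hat\mu,\quad u=f-\hat f=k*\nu .$$
Define a signed measure $\sigma$ and a continuous function $D$ by
$$\sigma(dx)=dx-\frac{P_N(dx)}{\hat f(x)},\qquad D(\theta)=\int k(x-\theta)\,\sigma(dx).$$
Note that $\hat f\sigma=\hat P-P_N$.

Differentiating the likelihood along $(1-t)\hat\mu+t\delta_\theta$ gives $D\ge0$. Since $\int D\,d\hat\mu=0$, the function $D$ vanishes on the support of $\hat\mu$. Hence
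$$\int wD\,d\nu\ge0\quad\text{for every bounded measurable }w\ge0.\tag{5}$$
The inequality $D\ge0$ also gives
$$\hat f(X_i)\ge\|k\|_\infty/N,\qquad |\sigma|(I)\le C\quad\text{for every interval with }|I|\le1.\tag{6}$$

For a signed measure $\rho$ and an interval $I$, let $\|\rho\|_I$ be the supremum of $|\rho(I')|$ over intervals $I'\subset I$. Summation by parts gives
$$\Big|\int_I\varphi\,d\rho\Big|\le\big(\sup_I|\varphi|+\mathrm{Var}_I\,\varphi\big)\|\rho\|_I,\tag{7}$$
where $\mathrm{Var}_I$ denotes total variation on $I$.

We use the following standard inequality. Let $\mathcal T$ be a uniformly bounded measurable VC-subgraph class. With probability at least $1-N^{-2}$,
$$|(P_N-P)\varphi|\le C\big(\sqrt{\alpha P\varphi^2}+\alpha\big)\quad\text{for all }\varphi\in\mathcal T,\tag{8}$$
where $C$ depends only on the uniform bound and the VC index. This is Talagrand's inequality in the form of Giné and Guillou (2002, Theorem 2.1), applied to the subclasses $\{P\varphi^2\le2^i\alpha\}$. From now on we assume that (8) holds for indicators of intervals.

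For $a,b\ge0$, the bounds $|a-b|\le C(\sqrt{\eta a}+\eta)$ and $|\sqrt a-\sqrt b|\le C\sqrt\eta$ are equivalent, up to the value of $C$. Thus (1) is equivalent to
$$|\hat P(I)-P_N(I)|\le C\Big(\sqrt{\eta\hat P(I)}+\eta\Big)\tag{9}$$
for all intervals $I$.

**Lemma 1.** *There is a constant $C_0$ such that, if (9) holds whenever $|I|\le4C_0\lambda$, then it holds for all intervals with a larger $C$.*

*Proof.* By (6), we can choose $A=C_0\lambda$ so that
$$\int_{|x-\theta|>A}k(x-\theta)\,|\sigma|(dx)\le1/N\quad\text{for all }\theta.$$
Let $|I|>4A$. Let $I'$ consist of the points at distance more than $A$ from the complement of $I$, and put $v=k*(1_{I'}\hat\mu)$. Then $\int v\,d\sigma=\int_{I'}D\,d\hat\mu=0$, so
$$\hat P(I)-P_N(I)=\int(1_I\hat f-v)\,d\sigma .$$
Outside the end pieces of $I$ of length $2A$, the integrand is bounded in modulus by $(k1_{|\cdot|>A})*\hat\mu$. That region contributes at most $1/N$.

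On the end pieces we integrate $1-v/\hat f$ against $\hat P-P_N$. Since $k$ is log-concave, the posterior probability of a half-line is monotone in $x$. Hence $v/\hat f$ has variation at most 2. Now apply (7), and (9) for subintervals of the end pieces. □

### 5.4. Proof of Theorem 3 for finite order

We have $\mathcal Lu=\nu$ and $\mathcal L^*D=\sigma$. Between observations, $D$ solves $\mathcal L^*D=1$, and $D\to1$ at infinity. Therefore $D$ has finitely many zeros, and $\hat\mu$ has finitely many atoms. We call them *knots*. Between knots, $\hat f$ agrees with an element of the $s$-dimensional space $\ker\mathcal L$.

The equation $\mathcal L^*V=0$ has no non-zero bounded solution. So if $V$ is bounded and continuous, and $\mathcal L^*V$ is a measure with uniformly bounded variation on unit intervals, then
$$V(\theta)=\int k(x-\theta)\,(\mathcal L^*V)(dx).\tag{10}$$

Put
$$S=f+\hat f,\qquad F=\max(\hat f,f/4),\qquad t=f/F-1,$$
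with $t$ and $u^2/S$ set to zero where $S=0$. Checking the cases $f\le4\hat f$ and $f>4\hat f$ separately gives
$$S/5\le F\le S,\qquad |t|\le5|u|/S,\qquad ft-u\ge u^2/S.\tag{11}$$

Let $\kappa(y)=\max\{e^{-y/a_j}:y/a_j\ge0\}$, with $\kappa(y)=0$ if this set is empty. Then $\kappa(y)\le e^{-|y|}$. Every mixture has the density of $a_jY_j$ as a convolution factor. On each half-line, $k$ is a combination of the functions $y^ie^{-y/a_j}$ that decay there. Consequently
$$S(x+y)\ge\kappa(y)S(x),\qquad |k^{(j)}(y)|\le C\kappa(y)^{3/4}\quad(y\ne0,\ j\le s).\tag{12}$$
Since $a_1=1$, the functions $e^x\hat f$, $e^xS$ and $e^xF$ are non-decreasing.

Define the *energy* of an interval by
$$\mathcal E(I)=\int_I\frac{u^2}{S}\,dx+\int_I\big(f/\hat f-4\big)_+\,dP_N .$$

On $\{f>0\}$, consider the functions $1_I\{\min(f/q,4)-1\}$, where $I$ is an interval, $q\in\ker\mathcal L$ and $q\ge0$ on $I$. They form a VC-subgraph class with index depending only on $s$. Indeed, their subgraphs are Boolean combinations of the sets $\{x\in I\}$, $\{y<0\}$, $\{y<3\}$ and $\{(1+y)q(x)-f(x)<0\}$. The last of these are negativity sets of a vector space of dimension at most $2s+1$.

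We assume that (8) holds for this class too. The rest of this subsection is deterministic.

**Lemma 2.** *If a bounded interval $I$ contains $n$ knots, then*
$$-\int_Iu\,d\sigma\ge\tfrac12\mathcal E(I)-C(n+1)\alpha .$$

*Proof.* We have
$$-\int_Iu\,d\sigma=\int_I(ft-u)\,dx+\int_I(f/\hat f-4)_+\,dP_N+(P_N-P)(1_It).$$
By (11), the first two terms add up to at least $\mathcal E(I)$. Cut $I$ at the knots. On each of the at most $n+1$ pieces $I'$, inequality (8) applies to $1_{I'}t$, and $P(1_{I'}t^2)\le25\mathcal E(I')$. Hence $|(P_N-P)(1_{I'}t)|\le\frac12\mathcal E(I')+C\alpha$. □

**Lemma 3.** *Let $|I|\le1$ and $S\ge B>0$ on $I$. Put $e_I=\mathcal E(I)+\alpha$. Then*
$$\|\sigma\|_I\le C\big(\sqrt{|I|e_I/B}+e_I/B\big),\tag{13}$$
$$\|\sigma\|_I\le C\sqrt{e_I/B}.\tag{14}$$

*Proof.* It suffices to bound $\sigma(I)$, since the same argument applies to subintervals. Write
$$\sigma=-t\,dx-\frac{P_N-P}{F}-\Big(\frac1{\hat f}-\frac1F\Big)P_N .$$
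By (11) and the Cauchy–Schwarz inequality, $\int_I|t|\le5\sqrt{|I|e_I/B}$. The third term is carried by $\{f>4\hat f\}$. There $1/\hat f-1/F=(f/\hat f-4)/f$ and $f\ge4B/5$, so its mass on $I$ is at most $Ce_I/B$.

For the second term, put the origin at the left end of $I$. Then
$$\frac{1_I}{F}=\int_0^{e}\int_0^{5/B}1_{I(y,z)}\,dy\,dz,\qquad I(y,z)=\{x\in I:\ e^x>z,\ e^xF(x)<1/y\}.$$
Each $I(y,z)$ is an interval on which $f\le4/y$. By (8),
$$|(P_N-P)(1_I/F)|\le C\int_0^{5/B}\big(\sqrt{\alpha|I|/y}+\alpha\big)dy\le C\big(\sqrt{\alpha|I|/B}+\alpha/B\big).$$
This proves (13). Inequality (14) follows from (13) if $e_I\le B$, and from (6) otherwise. □

Put $D_0=D$ and $D_i=(1-a_i\partial)D_{i-1}$, so that $D_s=\sigma$. The functions $D_0,\dots,D_{s-2}$ are continuous, and $D_{s-1}$ is smooth except for jumps at the observations.

**Lemma 4.** *Let $T$ be a closed interval with $|T|\le1$ that contains $s+1$ knots. Then $T$ contains an observation, and almost everywhere on $T$,*
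$$|D_j|+|D^{(j)}|\le C|T|^{s-1-j}\|\sigma\|_T,\qquad 0\le j\le s-1.$$

*Proof.* Put the origin in $T$. We have
$$(e^{-x/a_i}D_{i-1})'=-a_i^{-1}e^{-x/a_i}D_i.\tag{15}$$
By Rolle's theorem, $D_i$ has at least $s+1-i$ zeros in $T$ for $i\le s-2$. In particular, $D_{s-2}$ has three zeros. Hence $e^{-x/a_{s-1}}D_{s-1}$ integrates to zero over two adjacent subintervals of $T$. If $T$ contained no observation, $e^{-x/a_s}D_{s-1}$ would be continuous and strictly monotone on $T$ and would have two zeros. This is impossible.

By (7) and (15), the oscillation of $e^{-x/a_s}D_{s-1}$ on $T$ is at most $C\|\sigma\|_T$. This function takes both non-negative and non-positive values, so $|D_{s-1}|\le C\|\sigma\|_T$. Integrating (15) from the zeros gives the bounds for $D_{s-2},\dots,D_0$ in turn. Finally, $D^{(j)}$ is a fixed linear combination of $D_0,\dots,D_j$. □

We now partition the line according to the knots. For each $z\in\mathbb Z$, divide the knots in $(z,z+1)$ into consecutive disjoint groups of $s+1$, leaving at most $s$ over. The convex hull of a group is a *block*. A block is *regular* if $e^xS$ is positive on it and increases across it by a factor of at most 2.

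The first block in $(z,z+1)$ contains an observation. By (6), the non-decreasing function $e^{x-z}S$ lies between $c/N$ and $C$ from that observation up to $z+1$. Therefore $(z,z+1)$ contains at most $C\lambda$ irregular blocks.

If $(z,z+1)$ contains regular blocks, cut $[z,z+1)$ into half-open intervals, each containing exactly one regular block in its interior. Call these *regular cells*. Otherwise call $[z,z+1)$ a *plain cell*. Every cell contains at most $C\lambda$ knots, and all but finitely many cells are plain.

Number the cells $J_m$, $m\in\mathbb Z$, from left to right, and put $e_m=\mathcal E(J_m)+\alpha$. Let $T_m$ be the regular block of $J_m$, or the closure of $J_m$ if the cell is plain. Choose a smooth non-decreasing $\chi_m$ that equals 0 to the left of $T_m$ and 1 to its right, with $|\chi_m^{(i)}|\le C|T_m|^{-i}$ for $i\le s$. By Leibniz's rule,
$$R_m:=\mathcal L^*(\chi_mD)-\chi_m\sigma=\sum_{i\ge1,\ i+j\le s}c_{ij}\,\chi_m^{(i)}D^{(j)}$$
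is a bounded function supported in $T_m$.

**Lemma 5.** *For every $m$,*
$$\int|uR_m|\,dx\le C\sum_ne^{-|n-m|/4}e_n .$$

*Proof.* Suppose first that $J_m$ is regular. Write $T=T_m$ and $B=\min_TS$, so that $S\le CB$ on $T$. Lemma 4 gives
$$|R_m|\le C\|\sigma\|_T/|T|.\tag{16}$$
Also $\int_T|u|\le C\min(\sqrt{e_mB|T|},\,B|T|)$. Pair the two entries of this minimum with the two terms of (13). The result is $\int|uR_m|\le Ce_m$.

Now let $J_m$ be plain. Let $n_-<m<n_+$ be the indices of the nearest regular cells. If there is none on one side, use the conventions $\chi_{-\infty}=1$, $\chi_{+\infty}=0$ and $R_{\pm\infty}=0$. The function $\chi=\chi_{n_-}-\chi_{n_+}$ equals 1 on $J_m$. Apply (10) to $\chi D$ and differentiate. For almost every $\theta\in J_m$ and $j\le s-1$,
$$(-1)^jD^{(j)}(\theta)=\int k^{(j)}(x-\theta)\big[\chi\,\sigma(dx)+(R_{n_-}-R_{n_+})\,dx\big].$$

Assume $S(\theta)>0$. Split the integral over the cells $J_n$ with $n_-\le n\le n_+$, and cut $J_m$ at $\theta$. On a resulting piece $I\subset J_n$, either $\kappa(x-\theta)$ vanishes and the piece contributes nothing, or $\kappa(x-\theta)$ is within constant factors of a number $\kappa_I>0$. All cells strictly between $J_m$ and $J_n$ have length one, so $\kappa_I\le Ce^{-|n-m|}$.

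By (12), we have $S\ge c\kappa_IS(\theta)$ on $I$. Also by (12), the supremum and the variation of $k^{(j)}(\cdot-\theta)$ on $I$ are at most $C\kappa_I^{3/4}$. By (7), (16) and (14), the piece contributes at most
$$C\kappa_I^{3/4}\|\sigma\|_I\le C\kappa_I^{1/4}\sqrt{e_n/S(\theta)}.$$
Hence
$$|R_m(\theta)|\le CS(\theta)^{-1/2}\sum_ne^{-|n-m|/4}\sqrt{e_n}.$$
Since $u=0$ where $S=0$, and $\int_{J_m}|u|S^{-1/2}\le\sqrt{e_m}$, the lemma follows from $2\sqrt{e_me_n}\le e_m+e_n$. □

The next proposition is the central step. It says that every cell, whatever its length and mass, carries only the error of a parametric problem, up to logarithms.

**Proposition 1.** *For every $m$, we have $e_m\le C\lambda\alpha$.*

*Proof.* Fix $m_0$ and $0<\delta\le1/8$. Put
$$w_m=e^{-\delta|m-m_0|},\qquad w=\sum_m(w_{m+1}-w_m)\chi_m .$$
The function $w$ is smooth and positive, and it passes monotonically from $w_m$ to $w_{m+1}$ across $J_m$. Moreover,
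$$\mathcal L^*(wD)=w\sigma+\sum_m(w_{m+1}-w_m)R_m .$$
Insert (10) for $V=wD$ into (5) and use Fubini's theorem. Together with Lemma 5, this gives
$$-\int wu\,d\sigma\le\sum_m|w_{m+1}-w_m|\int|uR_m|\le C\delta\sum_{m,n}w_me^{-|n-m|/4}e_n\le C_1\delta\sum_nw_ne_n,\tag{17}$$
where $C_1$ does not depend on $\delta$.

The sets $J_m\cap\{w>y\}$ are intervals with at most $C\lambda$ knots. They equal $J_m$ for $y<w_m/2$ and are empty for $y>2w_m$. Apply Lemma 2 to them and integrate over $y$:
$$-\int_{J_m}wu\,d\sigma\ge w_m\big(\tfrac14e_m-C\lambda\alpha\big).$$
Sum over $m$ and compare with (17), taking $\delta$ so small that $C_1\delta\le1/8$. The sums are finite because $\mathcal E(\mathbb R)<\infty$. We obtain
$$e_{m_0}\le\sum_mw_me_m\le C\lambda\alpha\sum_mw_m\le C\lambda\alpha.\qquad\square$$

The energies of many cells add up. The residual $\sigma$ does not accumulate in this way, as we now show. Put $\beta=\lambda\alpha$.

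**Lemma 6.** *If $|I|\le1$ and $S\ge B>0$ on $I$, then*
$$\|\sigma\|_I\le C\big(\sqrt{|I|\beta/B}+\beta/B\big).$$

*Proof.* Denote the expression in parentheses by $A$. A subinterval of $I$ with at most $2s+2$ knots meets a bounded number of cells. By Proposition 1 and (13), its $\sigma$-measure is $O(A)$.

Let $I'\subset I$ contain more knots. Choose $y$ inside the hull of its first $s+1$ knots and $y'$ inside the hull of its last $s+1$ knots, neither being an observation. The two parts of $I'$ outside $[y,y']$ have $\sigma$-measure $O(A)$.

Every point of $[y,y']$ lies in the hull of $s+1$ consecutive knots of $I'$. By Lemma 4 and the first paragraph, $|D_{s-1}|\le CA$ at all its continuity points in $[y,y']$. Therefore
$$|\sigma[y,y']|=\Big|\int_y^{y'}D_{s-1}\,dx-a_s\{D_{s-1}(y')-D_{s-1}(y)\}\Big|\le CA.\qquad\square$$

To finish, let $|I|\le4C_0\lambda$ and put the origin at the left end of $I$. The function $e^x\hat f$ is non-decreasing and at most $N^C$ on $I$. The initial part where $e^x\hat f<\|k\|_\infty/N$ contains no observation, by (6), and has $\hat P$-measure $O(1/N)$.

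Cut the rest of $I$ into $O(\lambda)$ intervals of length at most one, on each of which $e^x\hat f$ at most doubles. On such an interval $I'$, put $B=\inf_{I'}\hat f$. The supremum and the variation of $\hat f$ on $I'$ are $O(B)$. By (7) and Lemma 6,
$$|\hat P(I')-P_N(I')|=\Big|\int_{I'}\hat f\,d\sigma\Big|\le C\Big(\sqrt{\beta\hat P(I')}+\beta\Big).$$
Summing and applying the Cauchy–Schwarz inequality gives (9), since $\lambda\beta=\eta$. Lemma 1 completes the proof. □

### 5.5. Proof of Theorem 3 for infinite order

We prove (4). This suffices: for $|I|\le4C_0\lambda$,
$$\Big|\sqrt{\hat P(I)}-\sqrt{P(I)}\Big|\le\big\|\hat f^{1/2}-f^{1/2}\big\|_{L_2(I)}\le C\sqrt{\lambda\eta}.$$
The factor $\lambda$ is absorbed because $\varepsilon$ is arbitrary, and Lemma 1 then applies.

Translate $k$ to have mean zero. Its Fourier transform is
$$e^{-a_0^2\xi^2/2}\prod_{j\ge1}\frac{e^{ia_j\xi}}{1+ia_j\xi}.$$
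It is analytic and rapidly decreasing in a strip, so all derivatives of $k$ exist and decay exponentially.

Fix $x_0\in\mathbb R$. In this subsection we use the notation
$$\ell=N^{\varepsilon/3},\qquad \tau=N^{-4},\qquad S=f+\hat f+\tau,\qquad F=\max(\hat f,f/4,\tau),$$
$$w(x)=\exp\Big(-\sqrt{1+(x-x_0)^2/\ell^2}\Big),\qquad g=k*(w\nu),\qquad \|v\|_*^2=\int\frac{wv^2}S\,dx .$$
Then $S/6\le F\le S$, $|w^{(j)}|\le C_j\ell^{-j}w$, $w(x+y)\le e^{|y|/\ell}w(x)$ and $\int w\le C\ell$. Fix an integer $J\ge12/\varepsilon$, so that $\ell^{-J}\le\tau$, and put $d=\ell^{-1/(2J)}$.

**Lemma 7.** *On every interval $Q$ of length $d$, the function $S$ varies by a bounded factor, and*
$$\sup_Q|u^{(i)}|^2\le C\Big(d^{-2i-1}\int_Qu^2+\tau^2\Big),\qquad 0\le i\le J.\tag{18}$$

*Proof.* Since $k$ is unimodal, $k\le k(x)$ on a half-line with endpoint $x$. The Landau–Kolmogorov inequality on that half-line gives $|k'(x)|\le C_\delta k(x)^{1-\delta}$ for every $0<\delta<1$. By Jensen's inequality, $|S'|\le C_\delta S^{1-\delta}\le C_\delta\tau^{-\delta}S$. Choosing $\delta$ so that $\tau^{-\delta}=1/d$ proves the first claim.

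For (18), approximate $u$ on $Q$ by its Taylor polynomial of degree $n-1$, where the fixed integer $n$ satisfies $d^{n-J}\le\tau$. Since $\|u^{(n)}\|_\infty\le C$, the remainder and its first $J$ derivatives are $O(\tau)$. Now use the equivalence of norms on polynomials of degree $n-1$. □

**Lemma 8.** *For large $N$,*
$$|g-wu|\le\tfrac12wS,\qquad \|g/w-u\|_*\le\tfrac1{24}\|u\|_*+N^{-1}.$$

*Proof.* Put $U_j=(x^jk)*\nu$. Expanding $w(\theta)$ around $x$ in $g(x)=\int k(x-\theta)w(\theta)\,\nu(d\theta)$ gives
$$|g/w-u|\le C\ell^{-1}\Big(\sum_{j=1}^J|U_j|+\tau\Big).\tag{19}$$
Splitting the integral that defines $U_j$ at $|x-\theta|=C\lambda$ gives $|U_j|\le C\lambda^jS$. This proves the first claim.

Let $\pi_j$ be the law of $a_jY_j$, for $j\ge1$ with $a_j\ne0$. Differentiating the Fourier transform of $k$ gives
$$xk=-\Big(a_0^2\delta_0+\sum_ja_j^2\pi_j\Big)*k'.$$
This is a form of the canonical equation for infinitely divisible laws (cf. Steutel and van Harn 2004). We also have $x\pi_j=a_j\pi_j*\pi_j$ and $xk^{(i)}=(xk)^{(i)}-ik^{(i-1)}$. By induction,
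$$U_j=\sum_{i\le j}\Gamma_{ij}*u^{(i)},$$
where each $\Gamma_{ij}$ is an absolutely convergent linear combination of convolution products of at most $j$ of the measures $\pi_n$.

Each $\pi_n$ is a convolution factor of $k$. Hence $S(x-a_ny)\le\min(e^yS(x),C)$ for $y\ge0$. Integrating against $e^{-y}dy$ and splitting at $y=\ln(1/\tau)$ gives $\pi_n*S\le C\lambda S$. By the Cauchy–Schwarz inequality,
$$(\pi_n*v)^2\le C\lambda S\cdot\pi_n*(v^2/S).$$
Thus $\|\pi_n*v\|_*\le C\sqrt\lambda\,\|v\|_*$, uniformly in $n$.

Lemma 7 gives $\|u^{(i)}\|_*\le C(d^{-J}\|u\|_*+\sqrt{\tau\ell})$ for $i\le J$. Since $d^{-J}=\sqrt\ell$,
$$\|U_j\|_*\le C\lambda^{J/2}\sqrt\ell\,\big(\|u\|_*+\sqrt\tau\big).$$
Substituting into (19) proves the second claim. □

Inequality (5) says that $P_N(g/\hat f)\le\int g$. At an observation, $\hat f>\tau$, so $F$ differs from $\hat f$ only if $f>4\hat f$. In that case $u\ge3f/4$ and $S\le3f/2$, and Lemma 8 gives $g\ge0$. Hence $P_N(g/F)\le\int g$, that is,
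$$\int g\,(f/F-1)\,dx\le(P-P_N)(g/F).\tag{20}$$

We first bound the left-hand side from below. Where $F>\tau$, we have $u(f/F-1)\ge u^2/S$ and $|f/F-1|\le6|u|/S$. Where $F=\tau$, both $g(f/F-1)$ and $wu^2/S$ are $O(w\tau)$. By Lemma 8, the left-hand side of (20) is at least
$$\|u\|_*^2-6\|u\|_*\|g/w-u\|_*-C\tau\ell\ge\tfrac12\|u\|_*^2-CN^{-2}.\tag{21}$$

For the right-hand side, let $Q_z=[z,z+1)$ and $t_z=1_{Q_z}\,g/(w(z)F)$ for $z\in\mathbb Z$. Then $|t_z|\le C$. On $Q_z$, each derivative of $g/w(z)$ and of $\hat f$ is bounded by a constant independent of $z$, $x_0$ and the data.

Functions with $n$ bounded derivatives on a unit interval have a uniform $\tau^2$-net of log-cardinality $O(\tau^{-2/n})$. Take $n$ large and use $F\ge\tau$. It follows that $t_z$ is uniformly within $C\tau$ of a member of a deterministic set of at most $e^\ell$ functions, all bounded by $C$ and supported in $Q_z$. This set does not depend on $x_0$.

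Fix $c_0>0$. At most $N^5$ intervals $Q_z$ have $P(Q_z)\ge N^{-5}$. For these, apply Bernstein's inequality and a union bound to the finite sets just described. With probability at least $1-N^{-3}$, none of the other intervals contains two observations. Consequently, with probability at least $1-N^{-2}$, for all $z$ and $x_0$,
$$(P-P_N)t_z\le c_0Pt_z^2+C(c_0)\ell/N.$$

Multiply by $w(z)$ and sum over $z$. By Lemma 8,
$$\sum_zw(z)Pt_z^2\le C\|g/w\|_*^2\le C(\|u\|_*^2+N^{-2}).$$
For small $c_0$, the right-hand side of (20) is therefore at most $\frac14\|u\|_*^2+C\ell^2/N$. With (21), this gives $\|u\|_*^2\le C\ell^2/N$ for every $x_0$. By Lemma 7,
$$u(x_0)^2\le C\big(d^{-1}S(x_0)\|u\|_*^2+\tau^2\big)\le CS(x_0)\,\ell^3/N=C\eta S(x_0).$$
Since $\tau\le\eta$, this implies (4). □

### 5.6. Proof of Theorem 4

Inequality (4) has just been proved. Let $s<\infty$ and assume (1). It suffices to prove (3) for $h\le h_0$, where $h_0$ is a small constant. Put $B=B(x,h)$ and $B'=(x-h/2,x+h/2)$. By (1),
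$$\Delta:=\|P-\hat P\|_B\le C\big(\sqrt{\eta P(B)}+\eta\big).$$

Take a smooth $\chi$ with $1_{B'}\le\chi\le1_B$ and $|\chi^{(i)}|\le Ch^{-i}$ for $i\le s+1$. By (7),
$$\Big|\int\chi\,d\nu\Big|=\Big|\int u\,\mathcal L^*\chi\,dx\Big|\le Ch^{-s}\Delta .$$
Since $\hat\mu\ge0$, it follows that $|\nu|(B')\le2\mu(B)+Ch^{-s}\Delta$.

Let $M=\max_{j<s}h^j\sup_{B'}|u^{(j)}|$. Taylor's formula and the equivalence of norms on polynomials of degree $s-1$ give
$$M\le C\big(\Delta/h+h^{s-1}|u^{(s)}|(B')\big),$$
where $u^{(s)}$ is regarded as a measure. From $\mathcal Lu=\nu$ we get
$$h^{s-1}|u^{(s)}|(B')\le Ch^{s-1}|\nu|(B')+ChM.$$
For small $h_0$ the last term can be absorbed. Thus $M\le C(h^{s-1}\mu(B)+\Delta/h)$, which is (3). □

### 5.7. Proof of Theorem 5

We always have $\|u\|_1\le2$ and $\|u\|_\infty\le C$. The exceptional event of Theorem 4 therefore contributes $O(1/N)$ to the squared risk, which is negligible since $r\le1/2$. Outside that event, let $m(y)$ be the Lebesgue measure of $\{|u|>C_2y\}$, where $C_2$ is a large constant. Then $m(y)\le1/y$.

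Let $s<\infty$. For any probability measure $\rho$,
$$\big|\{x:\rho(B(x,h))>a\}\big|\le2h/a.\tag{22}$$
Put $y_1=\eta^{s/(2s+1)}$ and $y_2=\eta^{(s-1)/(2s-1)}$.

For $\eta\le y\le y_1$, use (3) with $j=0$ and $h=(\eta/y)^{1/(s+1)}$. Then $\eta/h\le y$. Applying (22) to $\mu$ and to $P$ gives
$$m(y)\le\frac{2h^s}y+\frac{2\eta}{y^2h}=4\Big(\frac{y_1}y\Big)^{(2s+1)/(s+1)}.$$

For $y_1\le y\le y_2$, take $h=\eta/y^2$. Since $P(B(x,h))\le Ch$, the second term in (3) is $O(y)$. Hence
$$m(y)\le\frac{2h^s}y=2\Big(\frac{y_1}y\Big)^{2s+1}.$$
At $y=y_2$ this choice gives $h^{s-1}=y_2$, so $\|u\|_\infty\le C_2y_2$. This settles the case $p=\infty$.

For $1<p<\infty$, integrate $y^{p-1}m(y)$ over $(0,\eta]$, $[\eta,y_1]$ and $[y_1,y_2]$. We obtain
$$\|u\|_p^p\le C\lambda\Big(\eta^{p-1}+\eta^{sp/(2s+1)}+\eta^{((s-1)p+1)/(2s-1)}\Big)\le C\lambda\,\eta^{rp}.$$

If $s=\infty$, inequality (4) gives $|u|\le C(\sqrt{\eta f}+\eta)$. Hence $\|u\|_\infty\le C\sqrt\eta$, and $m(y)\le\eta/y^2$ for $y\ge\eta$. The same integration gives $\|u\|_p^p\le C\lambda(\eta^{p-1}+\eta^{p/2})\le C\lambda\,\eta^{rp}$. □
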